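# Remove the ReLUs First: From Temporal Graph Neural Networks to Temporal Random Walks under Uniform Path Activation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal graph neural networks (T-GNNs) compute embeddings by repeatedly averaging over earlier interactions. Li, Shen, Chen and Yuan based their Zebra framework on an influence theorem: the influence of a node's state on an embedding is proportional to a temporal random walk probability. The theorem treats the neighbor weights and weight matrices as constants, and assumes that all neuron paths are active with the same probability. We give a simpler proof under the same hypotheses. We remove the ReLUs first and then solve one linear recurrence, so no derivative along an individual walk is ever computed. The same recurrence gives the formula for edge features, whose coefficients are matrices. An example shows that they cannot in general be replaced by scalars. For interaction streams with distinct timestamps, we also reprove the three guarantees of Zebra's top-$k$ algorithm. In particular, one identity replaces the five cases in the proof of its additive error bound.

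## 1 INTRODUCTION

An $L$-layer T-GNN reads a neighborhood whose size can grow exponentially in $L$. Zebra [1] avoids this cost by aggregating only a few influential temporal neighbors. Its main theorem explains how to find them: under a standard randomization assumption on the ReLUs, influence is proportional to the probability of being reached by a temporal random walk [1, Thm. 2]. A companion result treats edge features [1, Thm. 3].

The proof in [1] follows the static argument of Xu et al. [2]. It splits the Jacobian over walks and computes a matrix product for each walk. It then splits each entry of that product over neuron paths, takes expectations, and sums over walks again. Edge features need a second derivation. This prompts a question: *must the walks be taken apart, only to be put back together?*

They need not. The randomization assumption says that the expected Jacobian is a multiple of the Jacobian of the network *without* ReLUs. In that network, the graph multiplies the embeddings on one side and the learned matrices multiply them on the other. The walk probabilities therefore appear directly, as powers of the transition matrix.

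Both ingredients have precedents. The reduction to a linear network is due to Kawaguchi [3], who used it for loss surfaces, and the closed form of a linear graph network is familiar from SGC [4]. Our contribution is to apply them in this order, which removes the walk-by-walk computation from a proof that was already fairly short.

This paper contains the following results.

- We prove the influence theorem and the edge-feature formula together, for constant weights and uniform path activation (Theorem 1). We cite no lemma and assume no independence between activations.
- We show that the "weighted sum" in the edge-feature statement must have matrix weights (Example 1).
- For streams with distinct timestamps, we give short proofs of the lower, additive and relative bounds for Zebra's algorithm SANTA, with the original constants (Theorems 3–5).

Section 2 fixes the model, Section 3 proves the main theorem, and Section 4 analyzes SANTA. Section 5 discusses earlier work and Section 6 concludes. Theorem numbers of [1] refer to its extended version.

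## 2 BACKGROUND

### 2.1 Dynamic Graphs and Temporal Random Walks

**Definition 1 (Dynamic Graph).** *A dynamic graph is a finite sequence of interactions $(v_i,v_j,e_{ij}(\tau),\tau)$, where $e_{ij}(\tau)$ is a feature vector and $\tau$ is a timestamp. An undirected interaction is stored in both directions.*

**Temporal Neighbors.** A temporal node $x=(i,t)$ is node $v_i$ at time $t$. Its neighbor set $N_x$ consists of the pairs $y=(j,\tau)$ for which there is an interaction $(v_i,v_j,e_{ij}(\tau),\tau)$ with $\tau<t$. We write $e_{xy}$ for the feature of that interaction.

**Temporal Random Walk.** Each $x$ has nonnegative weights $w_x(y)$ on $N_x$, which sum to 1 if $N_x\ne\emptyset$. A walk at $x$ moves to $y$ with probability $w_x(y)$, and is killed if $N_x=\emptyset$. Time strictly decreases along the walk.

Fix a target $x_0$. Let $T$ be the matrix $T_{xy}=w_x(y)$, indexed by the finitely many temporal nodes reachable from $x_0$ (including $x_0$), with $T_{xy}=0$ for $y\notin N_x$. Define

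$$P(j;L)=\sum_{y=(j,\cdot)}(T^L)_{x_0y},\qquad Q(e;l)=\sum_{(x,y):\ e_{xy}\text{ is the variable }e}(T^{l-1})_{x_0x}\,T_{xy}. \tag{1}$$

Thus $P(j;L)$ is the probability that the walk is at node $v_j$ after $L$ steps, and $Q(e;l)$ is the probability that its $l$-th step uses the feature $e$.

### 2.2 Temporal Graph Neural Networks

Each node $v_j$ has a state vector $s_j$. We use the generic aggregator of [1, Eq. 9], with its weight matrix split into blocks $A_l,B_l,C_l$:

$$h^{(0)}_{(j,\tau)}=s_j,\qquad h^{(l)}_x=\mathrm{ReLU}\Big(\sum_{y\in N_x}w_x(y)\big(A_lh^{(l-1)}_y+B_le_{xy}+C_l\phi_y\big)\Big). \tag{2}$$

The time encoding $\phi_y$ depends only on timestamps. The output is $h=h^{(L)}_{x_0}$.

## 3 FROM T-GNN TO TEMPORAL RANDOM WALK

### 3.1 Preliminaries

A *neuron path* is a directed path in the scalar computation graph of Eq. 2, from a coordinate of a state vector or edge feature to a coordinate of $h$. It is *active* if every ReLU on it has derivative 1. Either convention may be used for the derivative at zero.

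**Assumption 1 (Uniform Path Activation).** *The weights $w_x(y)$ and the matrices $A_l,B_l,C_l$ are constants. The ReLU derivatives are random, and each neuron path is active with the same probability $\rho$.*

These are the hypotheses used in the proof of [1, Thm. 2]. As there, attention weights, if any, are frozen and not differentiated.

**Definition 2 (Influence [1]).** *Fix any matrix norm. The influence of an input $u$ is $\|\mathbb E[\partial h/\partial u]\|$. The normalized influence $I(s_j)$ is the influence of $s_j$ divided by the total influence of all state vectors. It is defined when this total is nonzero. The normalized influence of an edge feature is defined likewise.*

### 3.2 Influence Analysis

**Key Intuition.** Without its ReLUs, the network sees the state vectors only through their average under the $L$-step walk.

Put $M=A_L\cdots A_1$ and $M_l=A_L\cdots A_{L-l+2}B_{L-l+1}$, so that $M_1=B_L$.

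**Theorem 1 (Influence Theorem).** *Under Assumption 1, every state vector $s_j$ and edge feature $e$ satisfy*

$$\mathbb E\Big[\frac{\partial h}{\partial s_j}\Big]=\rho\,P(j;L)\,M,\qquad \mathbb E\Big[\frac{\partial h}{\partial e}\Big]=\rho\sum_{l=1}^L Q(e;l)\,M_l. \tag{3}$$

*Hence $I(s_j)=P(j;L)/\sum_zP(z;L)$ whenever $I(s_j)$ is defined.*

*Proof.* By the chain rule, each Jacobian entry has the form $\sum_q c_qZ_q$, where $Z_q$ indicates that the neuron path $q$ is active and the $c_q$ are constants. Its mean is $\rho\sum_qc_q$, which is $\rho$ times the same entry for the network with all ReLUs removed. So it suffices to differentiate that network.

Stack its layer-$l$ embeddings as the rows of $H_l$, and let $U$ have rows $\sum_y w_x(y)e_{xy}$. Up to terms that involve no state vector or edge feature, Eq. 2 reads

$$H_l=TH_{l-1}A_l^\top+UB_l^\top,\qquad\text{so}\qquad H_L=T^LH_0M^\top+\sum_{l=1}^LT^{l-1}UM_l^\top .$$

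By Eq. 1, the coefficients of $s_j$ and $e$ in row $x_0$ are $P(j;L)M$ and $\sum_lQ(e;l)M_l$. This proves Eq. 3. On normalizing, the common factor $\rho\|M\|$ cancels. □

**Discussion.** The last assertion is [1, Thm. 2]. The proof uses the chain rule once and never evaluates the constants $c_q$. Table 1 compares the two arguments.

**Table 1: Steps in the proofs of the influence theorem.**

| Step | Proof in [1] | Theorem 1 |
|---|---|---|
| Decompositions of the Jacobian | Walks, then neuron paths | Neuron paths only |
| Derivative along each walk | Computed | Not needed |
| Walk probabilities | Reassembled from walks | Entries of powers of $T$ |
| Edge features | Second derivation | Same recurrence |

The proof also allows paths with $l$ ReLUs to have their own activation probability $\rho_l$. In the linear network, multiply the states by $\rho_L$ and $B_{L-l+1}$ by $\rho_l$. Then Eq. 3 holds with $\rho_L$ in the first identity and $\rho_l$ inside the sum in the second, and $I(s_j)$ is unchanged.

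### 3.3 Edge Features

Suppose that timestamps are distinct and each directed interaction has its own feature variable. Then $Q(e_{jz}(\tau);l)$ is the probability that step $l$ traverses that interaction, arriving at $(z,\tau)$. If the two directions of an interaction share a variable, $Q$ counts both.

The second identity in Eq. 3 is the one derived in the proof of [1, Thm. 3]. The statement of that theorem describes the influence as proportional to a weighted sum of walk probabilities. This must mean the norm of a sum with *matrix* weights, because the reading with scalar weights is false.

**Example 1.** Take $L=2$, scalar features, uniform neighbor weights, $A_1=B_1=B_2=1$, $A_2=-1$ and $C_1=C_2=0$. Let the directed interactions at times $1,2,3,4$ be

$$b\to c,\qquad a\to c,\qquad a\to a,\qquad a\to b.$$

Their features $e_1,\dots,e_4$ all equal 1, all states are 0, and the target is $(a,5)$. The ReLUs on neuron paths have inputs $1$, $1$ and $1/3$, so Assumption 1 holds with $\rho=1$.

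For $e_1,e_2,e_3$, the pairs $(Q(e;1),Q(e;2))$ are $(0,\frac13)$, $(\frac13,\frac13)$ and $(\frac13,0)$. Any fixed scalar weights would therefore give $I(e_2)=I(e_1)+I(e_3)$. But by Eq. 3 the influence of $e$ is proportional to $|Q(e;1)-Q(e;2)|$, so $I(e_2)=0$ while $I(e_1)=I(e_3)>0$.

## 4 TOP-$k$ T-PPR QUERY

Zebra estimates influence by temporal personalized PageRank (T-PPR), which it approximates with SANTA. We now reprove the guarantees of that algorithm. As in [1], interactions are undirected and have distinct timestamps, and $0<\alpha,\beta<1$. Assumption 1 plays no role in this section.

### 4.1 Decomposition

Give the $r$-th most recent neighbor of $x$ the weight $\beta^r/m_x$, where $m_x=\sum_{r=1}^{|N_x|}\beta^r$. Before each step, the walk stops with probability $\alpha$. Let $\pi_x(z)$ be the probability that the walk from $x$ takes at least one step and stops at $z$. Let $\mu_x(z)$ be the largest contribution of a single path to $\pi_x(z)$, or 0 if there is no path. Inequalities and maxima of vectors are entrywise, and $\delta_y$ is the indicator vector of $y$.

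**Lemma 2 (Decomposition).** *Let $v_i$ and $v_j$ interact at time $t$. Write $x=(i,t)$ and $y=(j,t)$, and let $x^+$ be $v_i$ just after $t$. With $a=m_x/(m_x+1)$ and $b=(1-\alpha)/(m_x+1)$,*

$$\pi_{x^+}=a\pi_x+b(\pi_y+\alpha\delta_y),\qquad \mu_{x^+}=\max(a\mu_x,\ b\mu_y,\ b\alpha\delta_y). \tag{4}$$

*Moreover, $a+b\le1-\alpha(1-\beta)$.*

*Proof.* We have $m_{x^+}=\beta(m_x+1)$. So the new neighbor $y$ has weight $1/(m_x+1)$, and every old weight is multiplied by $a$. Splitting the paths by their first step gives Eq. 4. Finally, $a+b=1-\alpha/(m_x+1)$ and $m_x+1\le1/(1-\beta)$. □

The first identity in Eq. 4 is [1, Thm. 4].

### 4.2 The Single-scan Algorithm

For a finitely supported vector $f\ge0$, let $\mathrm{top}_k f$ keep the $k$ largest entries and set the others to zero, breaking ties arbitrarily. Let $\theta(f)$ be the $k$-th largest entry, or 0 if fewer than $k$ entries are positive. The function $\theta$ is monotone and positively homogeneous, and $\theta(\mathrm{top}_kf)=\theta(f)$. Kept entries are at least $\theta(f)$, and discarded entries are at most $\theta(f)$.

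SANTA [1, Algorithm 1] starts with the zero vector at every node. At each interaction it computes

$$\bar\pi=a\tilde\pi_x+b(\tilde\pi_y+\alpha\delta_y),\qquad \tilde\pi_{x^+}=\mathrm{top}_k\,\bar\pi. \tag{5}$$

If $j\ne i$, it updates $v_j$ symmetrically, again from the old vectors. Write $\theta_x=\theta(\tilde\pi_x)$, and let $\theta^*$ be the largest such threshold during the run. We say that $z$ is *kept* at $x$ if $\tilde\pi_x(z)>0$.

### 4.3 Theoretical Guarantees

The inductions below run over the interactions in time order. Initially, $\pi$, $\mu$ and $\tilde\pi$ all vanish.

**Theorem 3 (Lower Bound).** *We have $\mu_x\le\max(\tilde\pi_x,\theta_x)$. In particular, $\tilde\pi_x(z)\ge\mu_x(z)$ for every kept $z$.*

*Proof.* Since $\bar\pi\ge\max(a\tilde\pi_x,b\tilde\pi_y,b\alpha\delta_y)$, we have $\theta_{x^+}\ge\max(a\theta_x,b\theta_y)$. Eq. 4 and the induction hypothesis give

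$$\mu_{x^+}\le\max(a\tilde\pi_x,\,b\tilde\pi_y,\,b\alpha\delta_y,\,a\theta_x,\,b\theta_y)\le\max(\bar\pi,\theta_{x^+})=\max(\tilde\pi_{x^+},\theta_{x^+}).$$

A kept entry is at least its threshold, which gives the second claim. □

**Theorem 4 (Additive Error Bound).** *We have $0\le\pi_x-\tilde\pi_x\le\lambda$, where $\lambda=\theta^*/(\alpha(1-\beta))$.*

*Proof.* Put $d_x=\pi_x-\tilde\pi_x$. Subtracting Eq. 5 from Eq. 4 gives

$$d_{x^+}=a\,d_x+b\,d_y+(\bar\pi-\mathrm{top}_k\,\bar\pi).$$

The last term has entries in $[0,\theta^*]$. By induction, $0\le d_{x^+}\le(1-\alpha(1-\beta))\lambda+\theta^*=\lambda$. □

**Implication of Theorem 4.** The bound of [1, Thm. 7] has the maximum possible threshold in place of $\theta^*$. It follows whether that maximum is taken over estimated or exact vectors, because $\theta(\tilde\pi_x)\le\theta(\pi_x)$. The five cases of the original proof track which dictionaries contain a given key. They are unnecessary, since truncation removes at most $\theta^*$ from an entry wherever that entry came from.

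**Theorem 5 (Relative Error Bound).** *If $z$ is kept at $x$ and $\theta_x>0$, then*

$$\pi_x(z)\le\max\Big(\frac{\alpha(1-\alpha)(1+\beta-\alpha)}{(1+\beta)\,\theta_x},\ 1\Big)\,\tilde\pi_x(z).$$

*Proof.* If no path from $x$ to $z$ has more than one step, then $\pi_x(z)=\mu_x(z)\le\tilde\pi_x(z)$ by Theorem 3.

Otherwise $x$ has a neighbor more recent than $z$. The direct weight $p=w_x(z)$, taken as 0 if $z\notin N_x$, is then at most $\beta^2/(\beta+\beta^2)=\beta/(1+\beta)$. The walk visits $z$ at most once, and on a visit it stops with probability $\alpha$. Any visit after the first step requires a first move elsewhere and a second move. Hence

$$\pi_x(z)\le\alpha\big[(1-\alpha)p+(1-\alpha)^2(1-p)\big]=\alpha(1-\alpha)(1-\alpha+\alpha p)\le\frac{\alpha(1-\alpha)(1+\beta-\alpha)}{1+\beta}.$$

The claim follows from $\tilde\pi_x(z)\ge\theta_x$. □

Theorems 3 and 5 give [1, Thms. 6 and 8], respectively.

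## 5 RELATED WORK

**Influence and Random Walks.** Xu et al. [2] proved the static influence theorem, and also considered activation probabilities that depend on path length. Their argument is the closest predecessor of the proof in [1]. Wang and Leskovec [5] use the norm of the expected Jacobian as the influence score. Gasteiger et al. [6] derive expected influence from a double sum over graph paths and neuron paths, and Di Giovanni et al. [7] adopt the same activation assumption to study over-squashing. In contrast to the derivations in [1, 2, 6], ours evaluates no term of a path expansion.

**Linear Networks.** The activation assumption comes from Choromanska et al. [8]. Kawaguchi [3] observed that it makes the expected output of a ReLU network that of a linear one, when activations are also independent of inputs and parameters. The first half of our proof applies his observation to the Jacobian. Wu et al. [4] collapse a linear graph network into a power of the propagation matrix. Singh et al. [9] use that form to compute sensitivities of linear GCNs, and refer to [2] for the ReLU case. The second half of our proof is this computation with an added term for edge features.

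**Personalized PageRank.** First-step decompositions of personalized PageRank go back to Jeh and Widom [10]. Sarlós et al. [11] analyze rounding within that recursion, and Lofgren and Goel [12] bound a maximum error by contraction. Theorem 4 uses this standard method, and its closing inequality already appears inside the fourth case of the proof in [1]. The propagation of thresholds in Theorem 3 is [1, Lemma 5], reproved here. The split in Theorem 5 is adapted from [1], with a direct estimate replacing the description of an extremal graph.

## 6 CONCLUSION

For constant weights and uniform path activation, Zebra's influence theorem follows from linearity of expectation and one matrix recurrence. That recurrence also gives the matrix-weighted formula for edge features. For streams with distinct timestamps, the guarantees of SANTA follow from two short inductions and a first-step estimate. We make no claim about whether trained T-GNNs satisfy the activation assumption.

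## REFERENCES

[1] Yiming Li, Yanyan Shen, Lei Chen, and Mingxuan Yuan. 2023. Zebra: When Temporal Graph Neural Networks Meet Temporal Personalized PageRank. *PVLDB* 16, 6, 1332–1345. Numbering follows the extended version with an appendix on hyperparameters.

[2] Keyulu Xu, Chengtao Li, Yonglong Tian, Tomohiro Sonobe, Ken-ichi Kawarabayashi, and Stefanie Jegelka. 2018. Representation Learning on Graphs with Jumping Knowledge Networks. In *ICML*. arXiv:1806.03536.

[3] Kenji Kawaguchi. 2016. Deep Learning without Poor Local Minima. In *NIPS*. arXiv:1605.07110.

[4] Felix Wu, Amauri Souza, Tianyi Zhang, Christopher Fifty, Tao Yu, and Kilian Weinberger. 2019. Simplifying Graph Convolutional Networks. In *ICML*.

[5] Hongwei Wang and Jure Leskovec. 2020. Unifying Graph Convolutional Neural Networks and Label Propagation. arXiv:2002.06755.

[6] Johannes Gasteiger, Chendi Qian, and Stephan Günnemann. 2022. Influence-Based Mini-Batching for Graph Neural Networks. In *LoG*. arXiv:2212.09083.

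[7] Francesco Di Giovanni, Lorenzo Giusti, Federico Barbero, Giulia Luise, Pietro Liò, and Michael Bronstein. 2023. On Over-Squashing in Message Passing Neural Networks: The Impact of Width, Depth, and Topology. In *ICML*. arXiv:2302.02941.

[8] Anna Choromanska, Yann LeCun, and Gérard Ben Arous. 2015. Open Problem: The Landscape of the Loss Surfaces of Multilayer Networks. In *COLT*.

[9] Jasraj Singh, Keyue Jiang, Brooks Paige, and Laura Toni. 2025. Effects of Dropout on Performance in Long-range Graph Learning Tasks. arXiv:2502.07364.

[10] Glen Jeh and Jennifer Widom. 2003. Scaling Personalized Web Search. In *WWW*.

[11] Tamás Sarlós, András A. Benczúr, Károly Csalogány, Dániel Fogaras, and Balázs Rácz. 2006. To Randomize or Not to Randomize: Space Optimal Summaries for Hyperlink Analysis. In *WWW*.

[12] Peter Lofgren and Ashish Goel. 2013. Personalized PageRank to a Target Node. arXiv:1304.4658.
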